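# Beyond Additive Noise: Optimal $d_{\mathcal X}$-Private Marginals under Per-Attribute Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $d_{\mathcal X}$-privacy, a curator can give every attribute of a record its own privacy budget. Kamalaruban, Perrier, Asghar and Kaafar answer linear queries under this notion by pre-processing the queries and adding Laplace noise, and they suggest the matrix and $K$-norm mechanisms as the next step. We determine how far their results can be improved for marginals. With $d$ attributes, a budget $\epsilon\le1$ for each, and $n\ge d^4/\epsilon^2$ rows, the optimal error per two-way marginal is $\Theta\big(\sqrt{d\min\{d,\log n\}}/\epsilon\big)$. Their Laplace mechanism has error $\Theta(d/\epsilon)$, and adding data-independent noise to pre-processed queries can never do better. We obtain matching bounds for every set of two-way marginals with unequal budgets, and for the set of all marginals of any fixed order. The upper bounds come from a new mechanism that answers arbitrary counting queries with pure privacy and noise calibrated to $\ell_2$-sensitivity. It can be sampled exactly in expected polynomial time.

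## 1 Introduction

Differential privacy [7] protects a whole record with a single budget. Its generalization $d_{\mathcal X}$-privacy [3] lets the budget for distinguishing two records depend on their distance. For tabular data, the natural distance assigns a budget $\epsilon_i$ to attribute $i$ and adds up the budgets of the attributes on which two records differ. This metric is a motivating example of Kamalaruban et al. [12], who design $d_{\mathcal X}$-private mechanisms for linear queries.

Their Laplace mechanism modifies and rescales the queries until the $\ell_1$-sensitivity fits the metric, and then adds noise. Neither the modification nor the noise distribution depends on the database. Under ordinary differential privacy, such *additive* mechanisms are optimal up to polylogarithmic factors for large databases [1, 10]. It is therefore natural to expect, as in [12], that further gains will come from better additive noise.

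We show that per-attribute budgets behave differently. The table gives the root mean squared error per query for all two-way marginals, with equal budgets $\epsilon\le1$ and $n\ge d^4/\epsilon^2$.

| Guarantee | Mechanisms | Error per query |
|---|---|---|
| $\epsilon$-differential privacy | all | $\Theta(d^{3/2}/\epsilon)$ [17] |
| $d_{\mathcal X}$-privacy | Laplace | $O(d/\epsilon)$, from [12] |
| $d_{\mathcal X}$-privacy | all additive | $\Theta(d/\epsilon)$, this paper |
| $d_{\mathcal X}$-privacy | all | $\Theta\big(\sqrt{d\min\{d,\log n\}}/\epsilon\big)$, this paper |
| concentrated relaxation of $d_{\mathcal X}$-privacy | Gaussian | $O(\sqrt d/\epsilon)$ [9] |

Thus the optimal error keeps growing with the database until $n$ is exponential in $d$, and only then does the Laplace mechanism become optimal. Our contributions are the following.

- We give a pure $d_{\mathcal X}$-private mechanism for arbitrary counting queries. It replaces the $\ell_1$-sensitivity in [12] by $O(\sqrt{\log(2nd)})$ times the $\ell_2$-sensitivity (Theorems 1 and 2).
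- We sample this mechanism exactly in expected polynomial time, although its density is defined by an optimization over all $2^d$ records (Theorem 3).
- We prove lower bounds against all mechanisms. Once $n$ exceeds a polynomial threshold, they are tight up to constants for every two-way workload and for complete workloads of any fixed order, with arbitrary budgets in $(0,1]$ (Theorem 4). For complete workloads with equal budgets, we cover every $n$ up to a logarithmic factor (Theorem 6).
- We show that the Laplace mechanism of [12] is already optimal, up to a constant, among additive mechanisms for every two-way workload. Hence the matrix and $K$-norm extensions cannot help there (Theorem 5).

## 2 Background and $d_{\mathcal X}$-Privacy

### 2.1 Notation

Let $[d]=\{1,\dots,d\}$. Logarithms are natural and $\odot$ is the coordinate-wise product. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript $w$ allows the constants to depend on $w$.

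The universe is $\mathcal X=\{-1,1\}^d$. For $u\in\mathcal X$ and $T\subseteq[d]$, the record $u^T$ is $u$ with the attributes in $T$ flipped. A database is $x=(x_1,\dots,x_n)\in\mathcal X^n$, where $n$ is public. It has at most $n_*:=\min\{n,2^d\}$ distinct rows.

### 2.2 $d_{\mathcal X}$-Privacy

Fix budgets $\epsilon_1,\dots,\epsilon_d>0$ with minimum $\epsilon_{\min}$. Put $\epsilon(T)=\sum_{i\in T}\epsilon_i$ and $d_{\mathcal X}(u,u^T)=\epsilon(T)$. For databases, put $d_{\mathcal X}(x,y)=\sum_r d_{\mathcal X}(x_r,y_r)$.

**Definition 1** ([3, 12]). A mechanism $\mathcal M$ is *$d_{\mathcal X}$-private* if, for all $x,y\in\mathcal X^n$ and all measurable $S$,
$$\mathbb P[\mathcal M(x)\in S]\le e^{d_{\mathcal X}(x,y)}\,\mathbb P[\mathcal M(y)\in S].$$

As in [12], our mechanisms depend only on the histogram of $x$. Our lower bounds also cover mechanisms that see the order of the rows.

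### 2.3 Linear Queries and Sensitivity

A workload of $k$ linear queries is a map $Q=(q_1,\dots,q_k):\mathcal X\to\mathbb R^k$, with answer $Q(x)=\sum_rQ(x_r)$. Its $\ell_p$-sensitivity at attribute $i$ is
$$\Delta^Q_p(i)=\max_u\|Q(u^{\{i\}})-Q(u)\|_p .$$
A *counting query* takes values in $\{-1,1\}$. Since $n$ is public, this is equivalent to counting the rows that satisfy a predicate.

A *marginal workload of order $w$* is a family $\mathcal H$ of nonempty subsets of $[d]$, each of size at most $w$. Its queries are the parities $\chi_S(u)=\prod_{i\in S}u_i$ for $S\in\mathcal H$. The contingency table on $S$ is a scaled orthogonal transform of the parities of the subsets of $S$. The *degree* $D_i$ is the number of sets in $\mathcal H$ that contain $i$, so $D_i\le d^{w-1}$.

### 2.4 Laplace and Additive Mechanisms

The Laplace mechanism of [12] chooses scales $c\in\mathbb R^k_+$ and a workload $Q'$ such that
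$$\Delta_1^{Q'}(i)\le\epsilon_i\quad\text{for all }i. \tag{1}$$
It releases $c\odot(Q'(x)+Y)$, where $Y$ has independent standard Laplace coordinates.

**Definition 2.** A mechanism is *additive* if it releases $\sum_rP(x_r)+Y$ for some map $P:\mathcal X\to\mathbb R^k$ and some random vector $Y$ whose law does not depend on $x$.

Both $P$ and the law of $Y$ may depend on $Q$, $n$ and the budgets. The class contains the mechanism above with any pre-processing, biased or not. It also contains the matrix [15] and $K$-norm [10] mechanisms.

### 2.5 Utility

We use the squared error of [12]:
$$\mathrm{err}(\mathcal M,Q)=\max_{x\in\mathcal X^n}\mathbb E\|\mathcal M(x)-Q(x)\|_2^2 .$$
Let $\mathrm{OPT}$ be its infimum over all $d_{\mathcal X}$-private mechanisms, and $\mathrm{OPT}_{\rm add}$ its infimum over the additive ones. The *error per query* is $\sqrt{\mathrm{err}/k}$.

## 3 A $d_{\mathcal X}$-Private Mechanism for Counting Queries

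We begin with an example that locates the slack in condition (1).

**Example 1.** Consider all two-way marginals with equal budgets. Flipping attribute $i$ of a row $u$ changes $d-1$ answers, by the vector $\pm2(u_j)_{j\ne i}$. Additive noise must hide all $2^{d-1}$ such vectors, and (1) forces a scale $c\asymp d/\epsilon$.

A given database, however, has only $nd$ neighbours. Against each one, the privacy loss behaves like a sum of $d-1$ random signs divided by $c$. This suggests that $c\asymp\sqrt{d\log(nd)}/\epsilon$ is enough for most outputs. The difficulty is to repair the remaining outputs for all databases at once.

### 3.1 The Mechanism

Given $Q$ and positive scales $c$, let $Q'=(q_j/c_j)_{j\le k}$. Condition (1) says that the combination $\langle s,Q'(\cdot)\rangle$ is $1$-Lipschitz for every $s\in[-1,1]^k$. We drop this requirement and repair each combination separately, replacing it by its smallest $\frac12$-Lipschitz majorant
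$$g_s(u)=\max_{v\in\mathcal X}\Big\{\langle s,Q'(v)\rangle-\tfrac12d_{\mathcal X}(u,v)\Big\}.$$

**Definition 3.** The mechanism $\mathcal M_c$ draws $Z\in\mathbb R^k$ with density proportional to $e^{-F_x(z)}$, where
$$F_x(z)=\max_{s\in[-1,1]^k}\Big\{\langle s,z\rangle-\tfrac12\|s\|_2^2-\sum_{r=1}^ng_s(x_r)\Big\},$$
and releases $c\odot Z$.

If no repair is needed, then $Z-Q'(x)$ is *Huber noise*. Its coordinates are independent with density proportional to $e^{-V}$, where $V(y)=y^2/2$ for $|y|\le1$ and $V(y)=|y|-1/2$ otherwise. Each coordinate has variance less than $3$.

**Theorem 1.** *For every $Q$ and $c$, the mechanism $\mathcal M_c$ is $d_{\mathcal X}$-private.*

The sensitivity condition is needed only for utility.

**Theorem 2.** *Let $Q$ consist of counting queries, and let $L\ge4\log(2n_*d)$. Suppose that every attribute $i$ satisfies*
$$\Delta_1^{Q'}(i)\le\frac{\epsilon_i}2\qquad\text{or}\qquad\Delta_2^{Q'}(i)\le\frac{\epsilon_i}{\sqrt{8L}}. \tag{2}$$
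*Then the following hold for every database $x$.*

1. *For every $j$, we have $\mathbb E(\mathcal M_c(x)_j-q_j(x))^2\le7c_j^2$.*
2. *The total variation distance between $Z-Q'(x)$ and Huber noise is at most $2n_*de^{-L}$.*

For instance, suppose the budgets equal $\epsilon$ and flipping one attribute changes at most $D$ queries. The error per query is then $O(\sqrt{D\log(2nd)}/\epsilon)$, where (1) gives $O(D/\epsilon)$.

### 3.2 Exact Sampling

Both Theorem 2 and the sampler rest on a decomposition of the density by the number of attributes that the repair changes. Assume the hypotheses of Theorem 2 and fix $x$. Let $I$ be the set of attributes that fail the first inequality in (2). For $0\le t\le d$, define
$$
\begin{aligned}
f_t(s)&=\sum_{r=1}^n\ \max_{T\subseteq I,\ |T|\le t}\Big\{\langle s,Q'(x_r^T)-Q'(x_r)\rangle-\tfrac12\epsilon(T)\Big\},\\
G_t(z)&=\max_{s\in[-1,1]^k}\Big\{\langle s,z\rangle-\tfrac12\|s\|_2^2-f_t(s)\Big\},\qquad h_t=\frac{e^{-G_t}}{\int e^{-G_0}} .
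\end{aligned}
$$
Then $h_0$ is the density of Huber noise, and $h_0\le h_1\le\dots\le h_d$.

Deleting an attribute $i\notin I$ from a set $T$ lowers the inner product by at most $\epsilon_i/2$ and lowers the penalty by exactly that amount. So the restriction $T\subseteq I$ loses nothing, and $G_d(z)=F_x(Q'(x)+z)$. Hence $Z-Q'(x)$ has density proportional to $h_d$.

A *move of size $t$* is a pair $a=(u,T)$, where $u$ is one of the distinct rows of $x$ and $T\subseteq I$ has size $t$. Let $A_t$ be the set of these moves, so that $|A_t|\le n_*d^t$. List $T=\{i_1,\dots,i_t\}$ with $\epsilon_{i_1}\ge\dots\ge\epsilon_{i_t}$, and put $T_l=\{i_1,\dots,i_l\}$. Define
$$\delta_l=Q'(u^{T_l})-Q'(u^{T_{l-1}}),\qquad \lambda_l=\frac{4L}{\epsilon_{i_l}},\qquad v_a=\sum_{l=1}^t\lambda_l\delta_l .$$

**Lemma 1.** *For $1\le t\le d$, every $a\in A_t$ has $\|v_a\|_2^2\le2Lt$, and every $z$ satisfies*
$$h_t(z)-h_{t-1}(z)\le e^{-Lt}\sum_{a\in A_t}h_t(z-v_a). \tag{3}$$

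When $A_t\ne\emptyset$, let $\rho_t(z)\in[0,1]$ be the ratio of the left side of (3) to the right side. The inequality yields a recursive rejection sampler.

> **Algorithm 1:** $\mathrm{Draw}(t_0)$. Choose one of the following disjoint branches.
>
> 1. With probability $1/2$, return Huber noise.
> 2. For each $1\le t\le t_0$ and $a\in A_t$, with probability $e^{-Lt}$, call $\mathrm{Draw}(t)$. If the call fails, fail. Otherwise add $v_a$ to its result to obtain $z$. Return $z$ with probability $\rho_t(z)$, and fail otherwise.
> 3. With the remaining probability, fail.

We assume that Huber noise can be sampled exactly, as is customary for Laplace noise, and that evaluating a query on a record takes unit time.

**Theorem 3.** *Under the hypotheses of Theorem 2, repeating $\mathrm{Draw}(d)$ until it succeeds gives an exact sample of $Z-Q'(x)$. There is an absolute constant $C_0\ge4$ such that, for $L=\lceil C_0\log(2n_*d)\rceil$, the expected running time on every database is polynomial in $n,d,k$ and the bit lengths of the scales and budgets.*

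The proofs for this section are in Appendix A.1.

## 4 Optimal Error for Marginals

We now compare this mechanism with all others, and then with the additive ones.

**Theorem 4.** *Let $2\le w\le d$, and let $\mathcal H$ be a marginal workload of order $w$. Suppose that all $\epsilon_i\le1$ and $n\ge(d^w/\epsilon_{\min})^2$. With $\Lambda=\min\{d,\log n\}$,*
$$\sum_{i=1}^d\frac{D_i^2\min\{D_i^{1/(w-1)},\Lambda\}}{\epsilon_i^2}\ \lesssim_w\ \mathrm{OPT}\ \lesssim\ \sum_{i=1}^d\frac{D_i^2\min\{D_i,\Lambda\}}{\epsilon_i^2}.$$
*The upper bound is attained in expected polynomial time.*

**Theorem 5.** *For the same workloads and budgets, and every $n\ge d^w/\epsilon_{\min}$,*
$$\mathrm{OPT}_{\rm add}\ \gtrsim_w\ \sum_{i=1}^d\frac{D_i^{2+1/(w-1)}}{\epsilon_i^2}.$$

**Corollary 1.** *Assume the hypotheses of Theorem 4.*

1. *For every workload of order two,*
$$\mathrm{OPT}\asymp\sum_i\frac{D_i^2\min\{D_i,\log n\}}{\epsilon_i^2},\qquad \mathrm{OPT}_{\rm add}\asymp\sum_i\frac{D_i^3}{\epsilon_i^2}.$$
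*The Laplace mechanism of [12] attains the second rate.*
2. *If $\mathcal H$ consists of all sets of size $w$, then*
$$\mathrm{OPT}\asymp_w d^{2w-2}\min\{d,\log n\}\sum_i\epsilon_i^{-2},\qquad \mathrm{OPT}_{\rm add}\gtrsim_w d^{2w-1}\sum_i\epsilon_i^{-2}.$$

For smaller databases, we can project the output of $\mathcal M_c$ onto the convex hull of the feasible answers, as in [9, 18].

**Theorem 6.** *Let $\mathcal H$ consist of all $k=\binom dw$ sets of size $w$, where $2\le w<d$, and let all budgets equal $\epsilon\le1$. Put $D=\binom{d-1}{w-1}$ and $L=4\log(2nd)$. For every $n\ge1$,*
$$\min\Big\{n^2,\ \frac n\epsilon,\ \frac D{\epsilon^2}\Big\}\ \lesssim\ \frac{\mathrm{OPT}}k\ \lesssim\ \min\Big\{n^2,\ \frac{n\sqrt{wL}}\epsilon,\ \frac{DL}{\epsilon^2}\Big\}.$$

The proofs for this section are in Appendices A.2 and A.3.

## 5 Discussion

**Row-level privacy.** With budgets $\epsilon_i=\epsilon/d$, our mechanism is also $\epsilon$-differentially private. For $n\ge d^2/\epsilon$, its error per two-way marginal is $O(d^{3/2}\sqrt{\log n}/\epsilon)$. This is within $O(\sqrt{\log n})$ of the best $\epsilon$-differentially private mechanism, while each attribute is protected $d$ times more strongly.

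**Real-valued queries.** Theorem 2 needs the queries to be two-valued. Take a code $C:\{-1,1\}^k\to\mathcal X$ with $k\asymp d$ and minimum Hamming distance at least $d/4$. Let $q_j$ be a $1$-Lipschitz extension, for the Hamming distance, of $C(\sigma)\mapsto\sigma_jd/8$. For a small constant $\eta$ and $\epsilon\le\eta$, consider the databases made of $\lfloor\eta/\epsilon\rfloor$ copies of one codeword. The standard packing argument [10] forces error $\Omega(d/\epsilon)$ per query, although the $\ell_2$-sensitivity is $O(\sqrt d)$.

**Categorical attributes.** Theorems 1–3 extend to attributes with at most $m$ values. A move then also records the new values of the attributes in $T$. The proofs are the same with $n_*=\min\{n,|\mathcal X|\}$ and with $dm$ in place of $d$ in the count of moves and the resulting bounds.

**Limitations.** For $w\ge3$, the two sides of Theorem 4 match when every nonzero degree is at least $\Lambda^{w-1}$. Otherwise they may differ, by a factor of at most $O_w(\Lambda)$. The lower bounds do not cover budgets above $1$, and we do not claim that the projection in Theorem 6 is efficient. The running time of Algorithm 1 depends on the data and must not be released. We have not optimized constants.

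## 6 Related Work

Metric privacy is due to Chatzikokolakis et al. [3], and our questions come from [12]. The closest upper bounds are those of Ghazi, Kumar, Manurangsi and Steinke [9]. They answer marginals with Gaussian noise and projection under a concentrated relaxation of per-attribute privacy. We obtain their average-error rates under pure privacy, up to a logarithmic factor. Theorem 4 shows that such a factor is necessary for large databases.

Kasiviswanathan, Rudelson, Smith and Ullman [13] show that error $\tilde\Omega(\min\{\sqrt n,\sqrt{d^{w-1}}\})$ is needed to prevent reconstruction of one attribute from $w$-way marginals. Lemma 2 below is an elementary bound of that kind. Lemma 3 adapts the packing argument of Hardt and Talwar [10], with the rows of the database playing the role of their universe. For one attribute and $w=2$, it is essentially their bound for random queries. Optimal pure row-level bounds for marginals and covariance matrices appear in [4, 6, 17].

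The function $F_x$ is the convex envelope of $z\mapsto\min_y\{G_0(z-Q'(y))+\frac12d_{\mathcal X}(x,y)\}$. Our density is therefore a log-concave version of the likelihood envelope of Fitzsimons [8], which builds on the extension theorem of Borgs, Chayes, Smith and Zadik [2]. Theorem 1 is their privacy argument. Zou [19] obtains pure privacy by combining random shifts with a bound on the curvature of a log-likelihood, and Lemma 1 uses curvature in a related way. Recursive rejection is a standard device in perfect simulation [11].

The general bounds in [8, 17, 19] grow with $\log|\mathcal X|=\Theta(d)$, which is the dependence we need to remove. Chen and Peng [5] give a pure mechanism close to the Gaussian mechanism for a public linear map of private bits. Marginals are not linear in the bits, because the direction in which one flip moves the answer is itself private.

## 7 Conclusion

For two-way marginals under per-attribute budgets, the Laplace mechanism of [12] is the best additive mechanism up to a constant factor. On the complete workload, with $n$ between a polynomial threshold and $2^d$, its error per query can be improved by a factor of $\Theta(\sqrt{d/\log n})$, and by no more. It remains open to remove the logarithmic gaps for small databases and for sparse workloads of higher order.

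## A Proofs

### A.1 The Mechanism

**Proof of Theorem 1.** Taking $s=\operatorname{sign}(z)$ shows that $F_x(z)\ge\|z\|_1-C$ for some $C$ independent of $z$. So the density is well defined and has finite moments.

The triangle inequality gives $|g_s(u)-g_s(v)|\le d_{\mathcal X}(u,v)/2$. Hence $|F_x-F_y|\le d_{\mathcal X}(x,y)/2$ everywhere. The unnormalized densities and the normalizing constants each differ by a factor of at most $e^{d_{\mathcal X}(x,y)/2}$. ∎

**Proof of Lemma 1.** Fix a move $a$ and a query $j$. Since $q_j$ is two-valued, the nonzero numbers among $\delta_{1,j},\dots,\delta_{t,j}$ have equal magnitude and alternate in sign. The weights $\lambda_l$ are positive and nondecreasing, so
$$\Big|\sum_l\lambda_l\delta_{l,j}\Big|\le\max_l\lambda_l|\delta_{l,j}|.$$
Square this and sum over $j$. Since $T\subseteq I$, the second inequality in (2) gives
$$\|v_a\|_2^2\le\sum_l\lambda_l^2\|\delta_l\|_2^2\le t\cdot\frac{16L^2}{8L}=2Lt .$$

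Now fix $z$. Let $\Psi(s)$ be the objective that defines $G_t(z)$, and let $s^*$ be its maximizer. Since $f_t$ is convex, $\Psi(s)\le\Psi(s^*)-\frac12\|s-s^*\|_2^2$ on the cube. Therefore, for every $v$,
$$G_t(z-v)=\max_s\{\Psi(s)-\langle s,v\rangle\}\le G_t(z)-\langle s^*,v\rangle+\tfrac12\|v\|_2^2. \tag{4}$$

Suppose first that no row attains its maximum in $f_t(s^*)$ at a set of size exactly $t$. Then $f_t=f_{t-1}$ near $s^*$. So $s^*$ is a local, and hence global, maximizer of the concave objective that defines $G_{t-1}(z)$. Thus $h_t(z)=h_{t-1}(z)$, and (3) holds.

Otherwise, some row $u$ attains its maximum at a set $T$ of size $t$. Let $a=(u,T)$. Comparing $T$ with its prefix $T_{p-1}$ gives
$$\sum_{l=p}^t\big(\langle s^*,\delta_l\rangle-\epsilon_{i_l}/2\big)\ge0\qquad(1\le p\le t).$$
Multiply by $\lambda_p-\lambda_{p-1}\ge0$, where $\lambda_0=0$, and sum over $p$. This yields
$$\langle s^*,v_a\rangle\ge\sum_l\lambda_l\epsilon_{i_l}/2=2Lt .$$
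By (4), $G_t(z-v_a)\le G_t(z)-Lt$. That is, $h_t(z)\le e^{-Lt}h_t(z-v_a)$, which implies (3). ∎

**Proof of Theorem 2.** The assumption on $L$ gives $de^{-L/2}\le1/(4n_*)$. Using $|A_t|\le n_*d^t$, Lemma 1 and $Lt\le e^{Lt/2}$, we get
$$\kappa:=\sum_{t\ge1}|A_t|e^{-Lt}\le2n_*de^{-L}\le\frac18,\qquad \sum_{t\ge1}\sum_{a\in A_t}e^{-Lt}\|v_a\|_2^2\le2n_*\sum_{t\ge1}(de^{-L/2})^t\le1. \tag{5}$$
Summing (3) over $t$ and using $h_t\le h_d$ gives
$$h_d(z)\le h_0(z)+\sum_{t\ge1}\sum_{a\in A_t}e^{-Lt}h_d(z-v_a). \tag{6}$$

Let $N=\int h_d$, which is finite and at least $1$. Integrating (6) gives $N\le1+\kappa N$. So the density $h_d/N$ is at least $(1-\kappa)h_0$ everywhere. This proves Part 2.

For Part 1, let $\sigma^2=N^{-1}\int z_j^2h_d(z)\,dz<\infty$. Multiply (6) by $z_j^2/N$ and integrate. Using $(z_j+v_{a,j})^2\le2z_j^2+2\|v_a\|_2^2$ and (5), we obtain $\sigma^2\le3+2\kappa\sigma^2+2$. Hence $\sigma^2\le20/3<7$. ∎

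**Proof of Theorem 3.** The second branch has total probability at most $\kappa\le1/8$. So the algorithm is well defined and terminates almost surely.

Let $\phi_t$ be the sub-probability density of the value returned by $\mathrm{Draw}(t)$. Omitting terms with $A_t=\emptyset$, we have
$$\phi_{t_0}(z)=\tfrac12h_0(z)+\sum_{t=1}^{t_0}\rho_t(z)\,e^{-Lt}\sum_{a\in A_t}\phi_t(z-v_a).$$
The functions $h_t/2$ satisfy the same equations, because the sum then telescopes. Subtracting the two systems and using $\rho_t\le1$ gives
$$\max_t\|\phi_t-h_t/2\|_{L^1}\le\kappa\max_t\|\phi_t-h_t/2\|_{L^1}.$$
Hence $\phi_d=h_d/2$. Each attempt succeeds with probability $N/2\ge1/2$, and its result then has the required law.

The expected number of calls, including recursive ones, is $O(1)$. A move is chosen by sampling its size $t$ and then a uniform element of $A_t$. The only expensive step is the acceptance test, which needs $|A_t|+2$ values of $G_t$ or $G_{t-1}$.

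Each value is the optimum of a concave quadratic program. The program has one auxiliary variable per distinct row and, apart from the cube, at most $n_*(d+1)^t\le(2n_*d)^t$ linear constraints. Such programs with rational data are solvable in polynomial time [14].

The functions $G_t$ are $1$-Lipschitz in $\ell_1$, and $\|v_a\|_1\le\sqrt{2Ltk}$. So $\rho_t(z)$ can be found to $b$ bits by working with polynomially many additional bits. Its comparison with a uniform random number needs more than $b$ bits with probability $O(2^{-b})$.

A test of size $t$ therefore has expected cost at most $(2n_*d)^{C_1t}\,\Pi$, where $C_1$ is an absolute constant and $\Pi$ is polynomial in the input size. A call performs this test with probability at most $(n_*d)^te^{-Lt}$. For $C_0\ge C_1+1$, the expected cost of the test in one call is at most $\sum_{t\ge1}2^{-t}\Pi=\Pi$. ∎

### A.2 Lower Bounds for One Attribute

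Fix an attribute $i$ with $D:=D_i\ge1$ and $\epsilon:=\epsilon_i\le1$. Let $Q_i$ consist of the $D$ parities that involve $i$, and let $\mathcal R=\{S\setminus\{i\}:i\in S\in\mathcal H\}$. Then $Q_i(u)=u_i\psi(u)$, where $\psi(u)=(\chi_R(u))_{R\in\mathcal R}$. For uniform $u$, the matrix $\mathbb E\,\psi(u)\psi(u)^\top$ is the identity.

Call a random pair of databases $(x^0,x)$ *$H$-hard* if
$$\mathbb E\|\mathcal M_{x^0}(x)-Q_i(x)\|_2^2\ge H$$
for every assignment of a $d_{\mathcal X}$-private mechanism $\mathcal M_{x^0}$ to each value of $x^0$. Adding the same fixed rows to both databases preserves hardness.

**Lemma 2.** *Let $t\le\lceil D/2\rceil$ and $m\le1/\epsilon$ be positive integers. Let $x$ consist of $m$ copies of each of $t$ independent uniform rows, and let $x^0$ be $x$ with attribute $i$ set to $-1$. Then $(x^0,x)$ is $tm^2D/(2e)$-hard.*

*Proof.* Call the rows $u^{(1)},\dots,u^{(t)}$. Let $\tau_l$ be the distance from $\psi(u^{(l)})$ to the span of the earlier such vectors. Then $\mathbb E\tau_l^2\ge D-(l-1)\ge D/2$.

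Condition on $x^0$. For each $l$ with $\tau_l>0$, let $\eta_l$ be the corresponding Gram–Schmidt unit vector. Condition also on attribute $i$ in all groups except the $l$th. Two equally likely databases remain, at distance $m\epsilon\le1$. Their values $\theta_\pm$ of $\langle Q_i(x),\eta_l\rangle$ differ by $2m\tau_l$.

Every real $y$ satisfies $(y-\theta_+)^2+(y-\theta_-)^2\ge2m^2\tau_l^2$, and the two output laws agree within a factor $e$. So the expected squared error in direction $\eta_l$ is at least $m^2\tau_l^2/e$. Sum over these orthogonal directions and take expectations. ∎

For the stronger bound we use the convex property $(\tau)$ of Maurey.

**Fact 1** ([16]). *Let $\xi$ have independent coordinates in $[-1,1]$, and let $f\ge0$ be convex. Put $\tilde f(\xi)=\inf_\zeta\{f(\zeta)+\|\xi-\zeta\|_2^2/16\}$. Then $\mathbb Ee^{\tilde f(\xi)}\cdot\mathbb Ee^{-f(\xi)}\le1$.*

Suppose that the coordinates have mean $0$ and variance $1/2$, and that $f(\xi)=\xi^\top\Sigma\xi$ for a nonzero positive semidefinite $\Sigma$. Then $\tilde f(\xi)=\xi^\top\Sigma(\mathrm{Id}+16\Sigma)^{-1}\xi$. Jensen's inequality, followed by Cauchy–Schwarz on the eigenvalues, gives
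$$-\log\mathbb Ee^{-\xi^\top\Sigma\xi}\ \ge\ \tfrac12\operatorname{tr}\big(\Sigma(\mathrm{Id}+16\Sigma)^{-1}\big)\ \ge\ \frac{(\operatorname{tr}\Sigma)^2}{2\big(\operatorname{tr}\Sigma+16\operatorname{tr}(\Sigma^2)\big)}. \tag{7}$$

**Lemma 3.** *Let $n'\ge D/\epsilon$ be an integer, and put $\ell=\min\{D^{1/(w-1)},\,1+\log(n'\epsilon/D)\}$. There is an $H$-hard pair of $n'$-row databases with $H\gtrsim_wD^2\ell/\epsilon^2$. The two databases always differ in at most $D/\epsilon$ rows.*

*Proof.* Put $\gamma=2^{-w}/2000$. If $\ell<(w+1)/\gamma$, use Lemma 2 with $t=\lceil D/2\rceil$ and $m=\lfloor1/\epsilon\rfloor$, and pad to $n'$ rows. From now on assume $\ell\ge(w+1)/\gamma$. Note that $D\ge\ell$.

**Step 1: choosing the queries.** Discard the empty set from $\mathcal R$ if it is present. While sets remain, choose an attribute that lies in the fewest remaining sets, among those that lie in at least one. Make it the *owner* of these sets and remove them.

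If $D''$ sets remain, they involve at least $(D'')^{1/(w-1)}$ attributes. So each attribute owns at most $(w-1)D^{1-1/(w-1)}\le wD/\ell$ sets.

Choose $J\subseteq[d]\setminus\{i\}$ uniformly, and keep a set $R$ if $R\cap J$ consists exactly of its owner. Each set is kept with probability at least $2^{1-w}$. We can therefore fix $J$ so that $D'\ge2^{-w}D$ sets are kept. For $j\in J$, let $\mathcal R_j$ be the family of kept sets owned by $j$, and let $b_j=|\mathcal R_j|$. We count only the error on these $D'$ queries.

**Step 2: choosing the databases.** Put
$$t=\Big\lceil\frac{wD}\ell\Big\rceil,\qquad B=\lceil e^\ell\rceil,\qquad m=\Big\lfloor\frac{\gamma D}{t\epsilon}\Big\rfloor .$$
Then $\max_jb_j\le t\le(w+1)D/\ell$, and so $m\ge1$. Also $B\le2e\,n'\epsilon/D$, and so $tmB\le n'$.

Let $y_1,\dots,y_t$ be assignments to the attributes outside $J\cup\{i\}$. Let $W_j$ be the $t\times b_j$ matrix with entries $\chi_{R\setminus\{j\}}(y_l)$, for $l\in[t]$ and $R\in\mathcal R_j$. For independent uniform assignments,
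$$\mathbb E\|W_j^\top W_j\|_F^2=b_jt^2+b_j(b_j-1)t\le2b_jt^2 .$$
Fix assignments for which $\sum_j\|W_jW_j^\top\|_F^2\le2D't^2$.

For $l\in[t]$ and $p\in[B]$, draw $U_{l,p}\in\{-1,1\}^J$ independently and uniformly. Row $(l,p)$ has attribute $i$ equal to $-1$, equals $U_{l,p}$ on $J$, and equals $y_l$ elsewhere. The database $x^0$ contains $m$ copies of every such row, padded to size $n'$.

For $\beta\in[B]^t$, obtain $x^\beta$ from $x^0$ by flipping attribute $i$ in all copies of the rows $(l,\beta_l)$. This changes $tm\le D/\epsilon$ rows, and $d_{\mathcal X}(x^0,x^\beta)\le\gamma D$. Let $x=x^\beta$ for a uniform $\beta$, and write $\theta_\beta\in\mathbb R^{D'}$ for the true answers on $x^\beta$.

**Step 3: the answers are spread out.** Let $\beta'$ be an independent copy of $\beta$, and let $E=\{l:\beta_l\ne\beta'_l\}$. Then
$$\mathbb P\big[|E|<t/2\big]\le2^tB^{-t/2}\le e^{-t\ell/4}\le e^{-D/2}.$$
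Condition on $\beta,\beta'$ with $|E|\ge t/2$. Put $\xi_{j,l}=(U_{l,\beta_l}(j)-U_{l,\beta'_l}(j))/2$. These variables vanish for $l\notin E$. For $l\in E$ they are independent, lie in $[-1,1]$, and have mean $0$ and variance $1/2$.

The block of $\theta_\beta-\theta_{\beta'}$ indexed by $\mathcal R_j$ is $4mW_j^\top\xi_j$. With $\mu=1/(8m^2t)$, we therefore have
$$\frac\mu2\|\theta_\beta-\theta_{\beta'}\|_2^2=\frac1t\sum_j\|W_j^\top\xi_j\|_2^2=\xi^\top\Sigma\xi .$$
Here $\Sigma$ is block diagonal, and its blocks are the $E\times E$ submatrices of $W_jW_j^\top/t$. Thus $D'/2\le\operatorname{tr}\Sigma\le D'$ and $\operatorname{tr}(\Sigma^2)\le2D'$. By (7), and since $D'\ge2^{-w}\ell\ge2000$,
$$\mathbb E_{U,\beta,\beta'}\,e^{-\mu\|\theta_\beta-\theta_{\beta'}\|_2^2/2}\le e^{-D/2}+e^{-D'/264}\le e^{-D'/500}\le e^{-4\gamma D}. \tag{8}$$

**Step 4: applying privacy.** For every $z$, we have $\|z-\theta_\beta\|_2^2+\|z-\theta_{\beta'}\|_2^2\ge\frac12\|\theta_\beta-\theta_{\beta'}\|_2^2$. Hence, for every fixed $U$ and $z$,
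$$\mathbb E_\beta\,e^{-\mu\|z-\theta_\beta\|_2^2}\le\Big(\mathbb E_{\beta,\beta'}\,e^{-\mu\|\theta_\beta-\theta_{\beta'}\|_2^2/2}\Big)^{1/2}. \tag{9}$$
Let $\mathcal E$ be the expected squared error of $\mathcal M_{x^0}(x)$ on the $D'$ queries. Then
$$e^{-\mu\mathcal E}\le\mathbb E_{U,\beta}\,\mathbb E_{z\sim\mathcal M_{x^0}(x^\beta)}e^{-\mu\|z-\theta_\beta\|_2^2}\le e^{\gamma D}\,\mathbb E_U\,\mathbb E_{z\sim\mathcal M_{x^0}(x^0)}\mathbb E_\beta\,e^{-\mu\|z-\theta_\beta\|_2^2}\le e^{-\gamma D}.$$
The first inequality is Jensen's and the second is privacy. The third follows from (9), concavity of the square root, and (8).

Finally, $m\ge\gamma D/(2t\epsilon)$ gives
$$\mathcal E\ge8\gamma Dm^2t\ge\frac{2\gamma^3D^3}{t\epsilon^2}\ge\frac{2\gamma^3}{w+1}\cdot\frac{D^2\ell}{\epsilon^2}.\qquad∎$$

### A.3 Marginal Workloads

We first combine the attributes. Fix $n'\ge\max_iD_i/\epsilon_i$. For each $i$ with $D_i\ge1$, take an independent pair from Lemma 3, with parameter $\ell_i$. Concatenate these blocks into one pair $(x^0,x)$.

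Fix $i$, condition on all the other blocks, and subtract their known contribution from the output. This turns a private mechanism for the concatenation into a private mechanism for block $i$, so Lemma 3 bounds its error on $Q_i$. Each query belongs to at most $w$ of the $Q_i$. Hence every family of private mechanisms satisfies
$$\mathbb E\|\mathcal M_{x^0}(x)-Q(x)\|_2^2\ \gtrsim_w\sum_{i:\,D_i\ge1}\frac{D_i^2\ell_i}{\epsilon_i^2}. \tag{10}$$

**Proof of Theorem 4.** For the lower bound, take $n'=\lfloor n/d\rfloor$ and pad to $n$ rows. Then
$$\frac{n'\epsilon_i}{D_i}\ge\frac{n\epsilon_{\min}}{2d^w}\ge\frac{\sqrt n}2\ge1 .$$
So $\ell_i\ge\min\{D_i^{1/(w-1)},\frac12\log n\}$, and (10) gives the claim.

For the upper bound, take $L$ as in Theorem 3. Since $2d\le n_*$, we have $L\lesssim\Lambda$. Choose
$$c_S=\max_{i\in S}\Big\lceil\frac{6\sqrt{D_i\min\{D_i,L\}}}{\epsilon_i}\Big\rceil .$$
If $D_i\le L$, then $\Delta_1^{Q'}(i)\le\epsilon_i/3$. Otherwise $\Delta_2^{Q'}(i)^2\le\epsilon_i^2/(9L)$. Thus (2) holds, and Theorems 1–3 give an efficient private mechanism with error at most
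$$7\sum_Sc_S^2\lesssim\sum_i\frac{D_i^2\min\{D_i,L\}}{\epsilon_i^2}.\qquad∎$$

**Proof of Theorem 5.** Let $\mathcal M(x)=P(x)+Y$ be private with finite error $\alpha^2$. For every $n$-row database $y$,
$$\|(P-Q)(y)+\mathbb EY\|_2^2+\mathbb E\|Y-\mathbb EY\|_2^2\le\alpha^2. \tag{11}$$
Take the pair in (10) with $n'\ge n$ so large that $\ell_i=D_i^{1/(w-1)}$ for all $i$. On these larger databases, define
$$\mathcal M_{x^0}(x)=Q(x^0)+P(x)-P(x^0)+Y-\mathbb EY .$$
Privacy of $\mathcal M$ says that the laws of $P(u)+Y$ and $P(v)+Y$ agree within a factor $e^{d_{\mathcal X}(u,v)}$. This property is invariant under translation, so $\mathcal M_{x^0}$ is private too.

The databases $x$ and $x^0$ differ in at most $\sum_iD_i/\epsilon_i\le n$ rows. Let $y$ and $y^0$ be their restrictions to a set of $n$ positions that includes all of these. The bias of $\mathcal M_{x^0}(x)$ is $(P-Q)(y)-(P-Q)(y^0)$, which has norm at most $2\alpha$ by (11). So the left side of (10) is at most $5\alpha^2$. ∎

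**Proof of Corollary 1.** For $w=2$ we have $D_i\le d$, so the two sides of Theorem 4 agree and have the stated form. The scales $c_S=\max_{i\in S}2D_i/\epsilon_i$ satisfy (1). With them, the Laplace mechanism has error $2\sum_Sc_S^2\le8\sum_iD_i^3/\epsilon_i^2$, which matches Theorem 5.

For Part 2, substitute $D_i=\binom{d-1}{w-1}\asymp_wd^{w-1}$ in Theorems 4 and 5. ∎

**Proof of Theorem 6.** Note that $dD=wk$. For the lower bound, apply Lemma 2 with $m=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $t=\min\{\lfloor n/m\rfloor,\lceil D/2\rceil\}$, and pad to $n$ rows. The law of $x$ is the same for every attribute. Summing over the attributes and dividing by $w$ gives $\mathrm{OPT}\ge k\,tm^2/(2e)$, which implies the claim.

For the upper bound, the first term comes from answering zero. The third comes from Theorem 2 with the common scale $c=6\sqrt{DL}/\epsilon$.

For the second term, write the output of that mechanism as $Q(x)+cY$. Let $\hat y$ be its Euclidean projection onto $n\cdot\operatorname{conv}\{Q(u):u\in\mathcal X\}$. Then
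$$\|\hat y-Q(x)\|_2^2\le c\,\langle Y,\hat y-Q(x)\rangle\le2nc\max_u|\langle Y,Q(u)\rangle| .$$
If $Y$ is Huber noise, then $\mathbb Ee^{\theta Y_j}\le e^{O(\theta^2)}$ for $|\theta|\le1/2$. The expected maximum is then $O(d/\theta+k\theta)$. Since $k\ge d$, we may take $\theta=\frac12\sqrt{d/k}$, which gives $O(\sqrt{kd})$.

By Theorem 2, the actual $Y$ is within total variation distance $1/n$ of Huber noise. The squared error never exceeds $4n^2k$. Hence
$$\frac{\mathrm{err}}k\lesssim nc\sqrt{d/k}+n\lesssim\frac{n\sqrt{wL}}\epsilon.\qquad∎$$

## References

[1] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[2] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[3] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

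[4] H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[5] X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[6] T. d'Orsi, G. Novikov, and W. McKelvie. Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[8] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[9] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke. Algorithms with more granular differential privacy guarantees. *ITCS*, 2023. arXiv:2209.04053.

[10] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[11] M. Huber. *Perfect Simulation*. CRC Press, 2016.

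[12] P. Kamalaruban, V. Perrier, H. J. Asghar, and M. A. Kaafar. Not all attributes are created equal: $d_{\mathcal X}$-private mechanisms for linear queries. arXiv:1806.02389, 2018.

[13] S. P. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*, 2010.

[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[15] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. *PODS*, 2010.

[16] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1(2):188–197, 1991.

[17] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

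[18] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[19] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
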